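# Finding a Real Solution to an Even Order M-Tensor Equation: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equation $\mathcal Mx^{m-1}=b$ with a strong M-tensor of even order has a real solution for every $b$. We study how accurately one can be found in polynomial time. Fix an even $m\ge4$ and a rational $\delta\in(0,1)$. Suppose that $\mathcal M=\mathcal I-\mathcal B$, where $\mathcal B\ge0$ has row sums at most $\delta$, and that $\|b\|_\infty\le1-\delta$. A two-sided monotone iteration comes within any fixed maximum-norm distance greater than $\delta^{1/(m-2)}$ of a solution, in a number of sweeps independent of the dimension. We prove that for every smaller fixed distance the problem is $\mathrm{FIXP}_a$-complete, that is, equivalent to approximating an exact Nash equilibrium of a three-player game. For the residual, we locate the passage from polynomial time to PPAD-completeness up to an absolute constant factor. For a small enough fixed residual, the problem stays PPAD-complete when every solution has just one negative component. For symmetric tensors, with the residual tolerance given in binary, it is CLS-complete. All these lower bounds hold with $b$ proportional to $(1,-1,0,\ldots,0)^T$.

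**Keywords** M-tensor equation, real solution, monotone iteration, computational complexity.

## 1 Introduction

This paper is about the real solutions of the tensor equation
$$F(x)=\mathcal Mx^{m-1}-b=0. \tag{1.1}$$
Here $b\in\mathbb R^n$, $\mathcal M=(m_{i_1\ldots i_m})$ is a real tensor of order $m$ and dimension $n$, and
$$(\mathcal Mx^{m-1})_i=\sum_{i_2,\ldots,i_m}m_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$
We write $d=m-1$, $e=(1,\ldots,1)^T$ and $x^{[k]}=(x_1^k,\ldots,x_n^k)^T$. All norms are maximum norms, and odd roots are real roots.

The tensor $\mathcal M$ is a strong M-tensor if $\mathcal M=s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $s$ exceeds the spectral radius of $\mathcal B$. There is then a vector $w>0$ with $\mathcal Mw^{m-1}>0$ [5]. Replace $x_i$ by $cw_ix_i$, with $c$ large, and divide row $i$ by $s(cw_i)^d$. For some $\delta\in(0,1)$, the equation then satisfies
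$$\mathcal M=\mathcal I-\mathcal B,\qquad \mathcal B=(\beta_{i_1\ldots i_m})\ge0,\qquad \mathcal Be^{m-1}\le\delta e,\qquad \|b\|\le1-\delta. \tag{1.2}$$
Conversely, every tensor as in (1.2) is a strong M-tensor. Let $\mathcal E(m,\delta)$ be the class of equations with rational data satisfying (1.2). The order $m$ and the rational number $\delta$ are fixed, while $n$ is arbitrary.

For matrices, (1.2) makes the Jacobi iteration a contraction whatever the signs of $b$. For tensors this fails, however small $\delta$ is.

**Example 1.1.** Take the equation in $\mathcal E(4,\delta)$ given by
$$(1-\delta)x_1^3=1-\delta,\qquad (1-\delta)x_2^3=-(1-\delta),\qquad x_3^3-\delta x_1x_2x_3=0.$$
Its only real solution is $(1,-1,0)^T$. Start the iteration $x^{[3]}\leftarrow\mathcal Bx^3+b$ at $(1,-1,t)^T$ with $t\ne0$. The last component is updated by $t\mapsto-(\delta t)^{1/3}$ and tends to the cycle $\pm\sqrt\delta$.

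This example can be solved by inspection. Nevertheless, we shall see that the distance $\sqrt\delta$ at which the iteration stalls is a worst-case barrier for every polynomial-time algorithm, under a standard complexity assumption.

Most work on (1.1) concerns nonnegative solutions. Ding and Wei [6] proved that there is a unique positive solution when $b>0$, and adapted the classical iterations to compute it. For the same case, Han [12] gave a homotopy method, Liu, Li and Vong [19] gave splitting methods, and He, Ling, Qi and Zhou [13] gave a Newton-type method. The case $b\ge0$ is treated in [2, 11, 18]. Li, Guan and Wang [16] allowed $b$ to have arbitrary signs. They proved that a nonnegative solution exists exactly when
$$\mathcal S=\{x\ge0\mid F(x)\le0\}$$
is nonempty, and gave monotone methods that start in $\mathcal S$. Splitting methods for symmetric equations appear in [17], and existence theorems for structured equations in [21].

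For even $m$, a real solution exists even when $\mathcal S$ is empty. To our knowledge, the complexity of finding one has not been determined before. The NP-hardness results of Hillar and Lim [14] do not settle it, since they concern general tensors and do not treat this always solvable problem. We consider two tasks, both with rational output.

- **Distance problem** $D(r)$: find a point within distance $r$ of a real solution.
- **Residual problem** $R(\varepsilon)$: find $x$ with $\|F(x)\|\le\varepsilon$.

Three classes of search problems are relevant. PPAD [20] captures the search for a point that a Brouwer map moves very little. The class $\mathrm{FIXP}_a\supseteq\mathrm{PPAD}$ captures the search for a point close to an exact fixed point of a Brouwer map given by an algebraic circuit. Etessami and Yannakakis [7] proved that finding a point within a given distance of a Nash equilibrium of a three-player game is $\mathrm{FIXP}_a$-complete. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the search for approximate KKT points of smooth functions on a box [8].

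Put
$$\theta=\delta^{1/(m-2)}.$$

**Main Theorem.** *Fix an even $m\ge4$ and a rational $\delta\in(0,1)$. On the class $\mathcal E(m,\delta)$ the following hold.*

1. *$D(r)$ is solvable in polynomial time for each fixed $r>\theta$. It is $\mathrm{FIXP}_a$-complete for each fixed $r\in(0,\theta)$.*
2. *$R(\varepsilon)$ is solvable in polynomial time for $\varepsilon\ge3(1-\delta)\theta^{m-1}$. It is PPAD-complete for each fixed positive $\varepsilon\le\frac1{60}(1-\delta)\theta^{m-1}$.*
3. *For some $\varepsilon=\varepsilon(m,\delta)>0$, $R(\varepsilon)$ is PPAD-complete on a family of equations all of whose real solutions have one prescribed component negative and every other component positive.*
4. *For symmetric $\mathcal M$, with $\varepsilon$ given in binary as part of the input, $R(\varepsilon)$ is CLS-complete.*

*Each hardness statement holds with $b$ a positive multiple of $(1,-1,0,\ldots,0)^T$.*

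By contrast, any residual $\varepsilon$ can be reached in time polynomial in the input size and $\log(1/\varepsilon)$ if a nonnegative solution exists, or if $m$ is odd and a real solution exists (Theorem 2.3). Part 3 thus shows that the tractability of the setting of [16] is lost with a single negative component.

Several of our tools are borrowed. The iteration of Section 3 is a Jacobi iteration in interval arithmetic [1]; interval methods for multilinear systems appear in [3]. The passage from doubly exponentially small residuals to small distances follows [7]. The logical gates of Section 5 are modelled on [4], and the use of squared gate errors in Section 6 on [9]. What is new is the exact enclosure radius $\theta$, the matching lower bound, and the M-tensor equations that realize the reductions. Since (1.1) has no inequality constraints, these equations must be built so that they have no unwanted real solutions anywhere in $\mathbb R^n$.

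Section 2 treats existence and the tractable cases. Section 3 gives the monotone method, and Section 4 shows that its accuracy is optimal. Sections 5 and 6 deal with the residual and with symmetric tensors. Section 7 lists what remains open.

## 2 The Existence of Real Solutions to the M-Tensor Equation

We begin with elementary facts that show the role of the parity of $m$.

**Theorem 2.1.** *Suppose that (1.2) holds.*

*(i) Every real solution lies in $[-1,1]^n$.*

*(ii) If $m$ is even, then $\Psi(x)=x-F(x)/d$ maps $[-1,1]^n$ into itself, and a real solution exists.*

*(iii) If $m$ is odd, a real solution exists if and only if a nonnegative solution exists.*

*Proof.* A solution satisfies $\|x\|^d\le\delta\|x\|^d+1-\delta$, which gives (i).

For odd $d$, the function $t-t^d/d$ increases on $[-1,1]$ from $-1+1/d$ to $1-1/d$. Also $\|\mathcal Bx^d+b\|\le1$ on the cube. Hence $\Psi$ preserves the cube, and Brouwer's theorem gives (ii).

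For even $d$, a real solution satisfies $|x|^{[d]}=\mathcal Bx^d+b\le\mathcal B|x|^d+b$. Thus $|x|\in\mathcal S$, and (iii) follows from [16, Theorem 2.4]. ∎

**Corollary 2.2.** *For even $m$, the distance problem is in $\mathrm{FIXP}_a$ and the residual problem is in PPAD. If $\mathcal M$ is also symmetric, the residual problem is in CLS.*

*Proof.* The first two problems are the strong and weak approximation problems [7] for the polynomial Brouwer map $\Psi$.

In the symmetric case $F=\nabla\Phi$, where $\Phi(x)=\frac1m\mathcal Mx^m-b^Tx$ and $\mathcal Mx^m=x^T\mathcal Mx^{m-1}$. An $\varepsilon$-KKT point of $\Phi$ on the cube is a point such that, for all $i$,
$$x_i>-1\ \Rightarrow\ \partial_i\Phi(x)\le\varepsilon,\qquad x_i<1\ \Rightarrow\ \partial_i\Phi(x)\ge-\varepsilon. \tag{2.1}$$
Finding one is in CLS [8]. Since $\pm F_i\ge0$ on the face $x_i=\pm1$, condition (2.1) implies $\|F(x)\|\le\varepsilon$. ∎

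The next result is included for comparison. It rests on the familiar substitution $y=x^{[d]}$, used in [13], and on convex programming.

**Theorem 2.3.** *Let an equation in $\mathcal E(m,\delta)$ have a nonnegative solution, or let it have odd order and a real solution. For $0<\varepsilon\le1$, a point $x\ge0$ with $\|F(x)\|\le\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* By Theorem 2.1 there is a solution in $[0,1]^n$. On this cube, the map $T(y)=\mathcal B(y^{[1/d]})^d+b$ is nondecreasing and at most $e$. It is concave because geometric means are concave. Put $\sigma=\varepsilon/2$ and
$$\mu(y)=\|\max\{y-T(y),0\}\|,\qquad \psi(y)=e^Ty-\frac{n+1}{\sigma}\mu(y).$$
The function $\psi$ is concave, is Hölder continuous with an explicit constant, and can be evaluated to any accuracy in polynomial time. The ellipsoid method, applied to its truncated hypograph [10, Section 4.3], finds $y\in[0,1]^n$ with $\psi(y)\ge\max\psi-\sigma$ in polynomial time.

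Since a solution exists, $\max\psi\ge0$, and so $\mu(y)\le\sigma$. Next let $y'=\max\{y,T(y)\}\in[0,1]^n$. Then $y'-T(y')\le y'-T(y)$, so $\mu(y')\le\mu(y)$. Near optimality now gives $e^T(y'-y)\le\sigma$. The two bounds together give $\|y-T(y)\|\le\sigma$. A sufficiently accurate nonnegative rational approximation of $y^{[1/d]}$ is the required point. ∎

From now on $m\ge4$ is even, so $d\ge3$ is odd.

## 3 A Two-Sided Monotone Iterative Method for Enclosing the Real Solutions

When signs are mixed, $\mathcal Bx^d$ is not monotone in $x$. Monotonicity can be recovered by working with boxes ordered by inclusion. For a box $X=[\underline x,\overline x]$, let $p^-_{i_2\ldots i_m}(X)$ and $p^+_{i_2\ldots i_m}(X)$ be the least and greatest values of $\xi_2\cdots\xi_m$, where the factors $\xi_j\in[\underline x_{i_j},\overline x_{i_j}]$ vary independently.

**Algorithm 3.1 (Two-Sided Monotone Method).**

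**Initial.** Set $X_0=[-1,1]^n$.

**Sweep $k=0,1,\ldots$.** Form $X_{k+1}=[\underline x_{k+1},\overline x_{k+1}]$ from
$$(\underline x_{k+1})_i^d=b_i+\sum\beta_{ii_2\ldots i_m}p^-_{i_2\ldots i_m}(X_k),\qquad (\overline x_{k+1})_i^d=b_i+\sum\beta_{ii_2\ldots i_m}p^+_{i_2\ldots i_m}(X_k).$$

The number of operations in a sweep is linear in $n$ and the number of nonzero entries. The analysis depends on measuring widths after taking $d$th powers.

**Lemma 3.2.** *Let $\xi_j,\xi_j'\in[-1,1]$ and $|\xi_j^d-(\xi_j')^d|\le2s$ for $j=1,\ldots,d$. Then $P=\prod\xi_j$ and $P'=\prod\xi_j'$ satisfy $|P-P'|\le2s^{1/d}$.*

*Proof.* If $PP'<0$, then $\xi_j\xi_j'<0$ for some $j$. By the power mean inequality,
$$|P-P'|\le|\xi_j|+|\xi_j'|\le2\Big(\frac{|\xi_j|^d+|\xi_j'|^d}{2}\Big)^{1/d}\le2s^{1/d}.$$
If $PP'\ge0$, then
$$|P-P'|^d\le|P^d-(P')^d|\le\sum_j|\xi_j^d-(\xi_j')^d|\le2ds\le2^ds.\qquad∎$$

**Theorem 3.3.** *Suppose that (1.2) holds with $m\ge4$ even, and put $\theta_k=\theta^{\,1-d^{-k}}$.*

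*(i) The boxes $X_k$ are nested, and each contains all real solutions.*

*(ii) The midpoint of $X_k$ is within distance $\theta_k$ of every real solution.*

*(iii) The point $\hat x$ with $\hat x^{[d]}=\frac12(\underline x_k^{[d]}+\overline x_k^{[d]})$ satisfies $\|F(\hat x)\|\le\theta_k^d$.*

*Proof.* By (1.2), $X_1\subseteq X_0$. A sweep preserves inclusion, so the boxes are nested. If $x\in X_k$, then $(\mathcal Bx^d+b)^{[1/d]}\in X_{k+1}$. With Theorem 2.1(i), this proves (i).

Let $s_k=\frac12\|\overline x_k^{[d]}-\underline x_k^{[d]}\|$. Then $s_0=1$, and Lemma 3.2 gives
$$s_{k+1}\le\delta s_k^{1/d}. \tag{3.1}$$
Since $\delta\theta_k=\theta_{k+1}^d$, induction yields $s_k\le\theta_k^d$. Lemma 3.2, with all factors but one equal to $1$, shows that the sides of $X_k$ have length at most $2\theta_k$. This proves (ii).

Finally, $\hat x\in X_k$, so $\mathcal B\hat x^d+b$ lies in $[\underline x_k^{[d]},\overline x_k^{[d]}]$. The midpoint of this box is $\hat x^{[d]}$, which gives (iii). ∎

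**Corollary 3.4.** *On $\mathcal E(m,\delta)$, the problems $D(r)$ with fixed $r>\theta$ and $R(\varepsilon)$ with $\varepsilon\ge3(1-\delta)\theta^d$ are solvable in polynomial time. The number of sweeps does not depend on the equation.*

*Proof.* Round the boxes outward to multiples of $\sigma=2^{-p}$. This preserves all the inclusions above and adds at most $d\sigma$ to the right side of (3.1). Since $\theta_k\to\theta$, fixed values of $k$ and $p$ give any fixed distance above $\theta$ and any fixed residual above $\theta^d$. This covers $D(r)$, and it covers $R(\varepsilon)$ when $\delta\le1/2$. If $\delta>1/2$, then $3\theta^d\ge3\cdot2^{-3/2}>1$, and $x=0$ solves $R(\varepsilon)$. ∎

## 4 The Limit to Improvement

We now prove that the distance $\theta$ is optimal. The first step removes the sign restriction on the coefficients. Take a system
$$y_i^d=\sum_{|\alpha|\le d-1}c_{i\alpha}y^\alpha,\qquad i=1,\ldots,N, \tag{4.1}$$
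in multi-index notation, with rational coefficients of arbitrary sign. Choose a rational $a\in(0,1]$ such that
$$\sum_\alpha|c_{i\alpha}|a^{d-|\alpha|}\le\delta\quad\text{for all } i. \tag{4.2}$$
Such an $a$ of polynomial bit length always exists. Introduce two more unknowns $x_+,x_-$, and form the equation
$$x_\pm^d-\delta x_\pm^d=\pm(1-\delta),\qquad x_i^d-\sum_{\alpha:\,c_{i\alpha}\ne0}|c_{i\alpha}|a^{d-|\alpha|}\,x^\alpha\,x_{\operatorname{sgn}c_{i\alpha}}\,x_+^{\,d-1-|\alpha|}=0. \tag{4.3}$$

**Lemma 4.1.** *Equation (4.3) belongs to $\mathcal E(m,\delta)$ and has $b=(1-\delta)(1,-1,0,\ldots,0)^T$. If $x$ has residual at most $\varepsilon<1-\delta$, then the numbers $y_i=x_i/a$ satisfy*
$$\Big|y_i^d-\sum_\alpha\omega_{i\alpha}c_{i\alpha}y^\alpha\Big|\le\frac{\varepsilon}{a^d}\qquad\text{for some }\omega_{i\alpha}\text{ with }|\omega_{i\alpha}-1|\le\frac{\varepsilon}{1-\delta}.$$
*In particular, every real solution of (4.3) gives a solution of (4.1).*

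*Proof.* All subtracted monomials have degree $d$ and nonnegative coefficients, and (4.2) bounds the row sums. The first two rows give $|x_\pm^d\mp1|\le\varepsilon/(1-\delta)$. Hence $x_+>0>x_-$, and any product of at most $d$ factors $|x_\pm|$ is within $\varepsilon/(1-\delta)$ of $1$. Now divide row $i$ by $a^d$. ∎

Next we put games in a convenient form. A *box problem* is given by rational polynomials $v_1,\ldots,v_N$ of degree at most two. It asks for $z\in[-1,1]^N$ with
$$v_i(z)>0\Rightarrow z_i=1,\qquad v_i(z)<0\Rightarrow z_i=-1. \tag{4.4}$$
After positive scaling, we assume that the absolute values of the coefficients of each $v_i$ sum to at most $1$.

**Lemma 4.2.** *Given a three-player game with rational payoffs and $\gamma=2^{-L}$, one can construct in polynomial time a box problem with the following property. Let $z^*$ be any solution, and let $\varsigma\in\{\pm1\}^N$ satisfy $\varsigma_i=\operatorname{sgn}z_i^*$ whenever $|z_i^*|\ge2\gamma$. Then a point within $9\gamma$ of a Nash equilibrium can be computed from $\varsigma$ in polynomial time.*

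*Proof.* We first use a general box, with its endpoints in place of $\pm1$ in (4.4). For player $i$ and pure strategy $s$, take a variable $p_{is}\in[0,2]$. The payoff $U_{is}(p)$ of this strategy is bilinear in the variables of the other two players. Take also $\lambda_i\in[-C,C]$, where $C$ exceeds every $|U_{is}|$ on the box. Assign the polynomial $U_{is}(p)-\lambda_i$ to $p_{is}$, and $\sum_sp_{is}-1$ to $\lambda_i$.

At a solution, $\sum_sp_{is}>1$ would force $\lambda_i=C$ and then $p_{is}=0$ for all $s$. Likewise, $\sum_sp_{is}<1$ would force $\lambda_i=-C$ and then $p_{is}=2$ for all $s$. Hence $\sum_sp_{is}=1$. As $p_{is}<2$, we have $U_{is}(p)\le\lambda_i$, with equality if $p_{is}>0$. So $p$ is an equilibrium. Now map each interval onto $[-1,1]$ by an increasing affine map.

It remains to record each coordinate $t_0=p_{is}-1$ in Gray code. For $j=0,\ldots,L-1$, add variables $c_j,t_{j+1}\in[-1,1]$ with the respective polynomials
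$$t_j-1-c_j,\qquad 4c_j-2t_j+3-t_{j+1}.$$
Condition (4.4) forces $c_j=\max\{t_j,0\}-1$ and $t_{j+1}=2|t_j|-1$.

Let $\varsigma_j$ be the sign supplied for $t_j$. Put $\hat t_L=0$ and $\hat t_j=\varsigma_j(\hat t_{j+1}+1)/2$. Since $\big|\varsigma_j|t_j|-t_j\big|\le4\gamma$,
$$|\hat t_j-t_j|\le\tfrac12|\hat t_{j+1}-t_{j+1}|+4\gamma .$$
Therefore $|\hat t_0-t_0|\le2^{-L}+8\gamma=9\gamma$. ∎

We need the following case of a theorem of Jeronimo, Perrucci and Tsigaridas [15]. Let a compact connected set in $\mathbb R^\nu$, $\nu\ge2$, be defined by $\ell$ nonstrict polynomial inequalities. Suppose that these polynomials and an objective polynomial have degree at most $4$ and integer coefficients bounded by $H\ge2\nu+2\ell$. Then the minimum of the objective on the set is either zero or has absolute value at least
$$(16H4^\nu)^{-\nu8^\nu}. \tag{4.5}$$

**Lemma 4.3.** *Given a box problem and $\gamma=2^{-L}$, one can compute an integer $k$, polynomially bounded in the input size and $L$, such that the following holds with $\tau=2^{-2^k}$. Every $z\in[-1,1]^N$ satisfying*
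$$v_i(z)\ge\tau\Rightarrow z_i\ge1-\tau,\qquad v_i(z)\le-\tau\Rightarrow z_i\le-1+\tau \tag{4.6}$$
*for all $i$ is within $\gamma$ of a solution of (4.4).*

*Proof.* Let $Q\subseteq[-1,1]^N$ be a closed dyadic cube of side $\gamma$ containing $z$. Minimize $t$ over the set
$$\{(w,t)\in Q\times[0,2]\mid (1-w_i)v_i(w)\le t,\ \ -(1+w_i)v_i(w)\le t\ \text{ for all } i\}.$$
This set is compact. It is connected, because each of its points is joined to $Q\times\{2\}$ by a vertical segment inside it. By (4.6), the minimum is at most $2\tau$.

After denominators are cleared, $\log H$ is polynomially bounded, uniformly in $Q$. So a polynomially bounded $k$ makes $2\tau$ smaller than (4.5). The minimum is then zero, and a minimizer gives a solution of (4.4) in $Q$. ∎

We must therefore approximate the sign function to doubly exponential accuracy using polynomially many equations of the form (4.1). Define the odd functions
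$$\phi(s)=\frac{ds-s^d}{d-1},\qquad g(u)=\phi(u^{1/d})^{1/d}.$$
The relation $u'=g(u)$ is expressed exactly by two equations with linear right sides:
$$s^d=u,\qquad (u')^d=\frac{ds-u}{d-1}. \tag{4.7}$$

**Lemma 4.4.** *We have $|g(u)|\le\max\{1,|u|\}$ for all real $u$. For $\tau=2^{-2^k}$, the $(2k+1)$-fold iterate of $g$ maps $[\tau,1]$ into $[1-\tau,1]$.*

*Proof.* Let $u\ge0$ and $s=u^{1/d}$. On $[0,\infty)$ the maximum of $\phi$ is $\phi(1)=1$, and $\phi(s)\ge-u$. As $g$ is odd, this proves the first claim.

Now let $u\le1$. Then $s\le\phi(s)\le1$. Moreover $\phi'(1)=0$ and $|\phi''|\le d$ on $[0,1]$. Hence
$$g(u)\ge\phi(s)\ge u^{1/d},\qquad 1-g(u)\le\tfrac d2(1-s)^2\le\tfrac d2(1-u)^2.$$
By the first inequality, $k+1$ steps take any $u\in[\tau,1]$ to at least $2^{-1/d}\ge1-1/d$. At that point $\frac d2(1-u)\le\frac12$. By the second inequality, each further step replaces this quantity by at most its square. After $k$ more steps it is at most $\tau$. ∎

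**Theorem 4.5.** *For even $m\ge4$ and each fixed $r\in(0,\theta)$, the problem $D(r)$ on $\mathcal E(m,\delta)$ is $\mathrm{FIXP}_a$-complete, even with $b=(1-\delta)(1,-1,0,\ldots,0)^T$.*

*Proof.* Membership is Corollary 2.2. For hardness, take a three-player game, and choose $\gamma=2^{-L}$ so that $9\gamma$ is at most the requested distance to an equilibrium. Construct the box problem of Lemma 4.2 and the integer $k$ of Lemma 4.3.

For each $i$, write the equation $u_i^d=v_i(z)$, followed by $2k+1$ copies of (4.7) leading from $u_i$ to $z_i$. Since $2\le d-1$, this is a system of the form (4.1). Its real solutions satisfy
$$z_i=g^{\circ(2k+1)}\big(v_i(z)^{1/d}\big).$$
Put $Z=\max\{1,\|z\|\}$. Then $|v_i(z)|\le Z^2$, and Lemma 4.4 gives $Z\le Z^{2/d}$. Hence $Z=1$. The second part of Lemma 4.4 now gives (4.6). By Lemma 4.3, every real solution has $\|z-z^*\|\le\gamma$ for some solution $z^*$ of the box problem.

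Convert the system into (4.3). For each $i$, let $w_{i,0}$ denote the unknown that represents $az_i$, and append the rows
$$w_{i,j+1}^d-\delta\,w_{i,j}\,x_+^{d-1}=0,\qquad j=0,\ldots,J-1.$$
The enlarged equation is still in $\mathcal E(m,\delta)$. Since $x_+=1$ and $\delta\theta=\theta^d$, each of its real solutions satisfies
$$w_{i,J}=\theta\,(az_i/\theta)^{1/d^J}.$$
As $r<\theta$, a polynomially bounded $J$ gives $\theta(a\gamma)^{1/d^J}>r$.

If $|z_i^*|\ge2\gamma$, then $z_i$ has the sign of $z_i^*$ and $|z_i|\ge\gamma$. Thus $w_{i,J}$ has that sign and $|w_{i,J}|>r$. Any point within $r$ of the solution has the same sign in this coordinate. An answer to $D(r)$ therefore supplies the vector $\varsigma$ of Lemma 4.2, and with it a point within $9\gamma$ of a Nash equilibrium. ∎

Corollary 3.4 and Theorem 4.5 prove part 1 of the Main Theorem.

## 5 The Complexity of Reducing the Residual

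We reduce from the problem Pure-Circuit, which is PPAD-complete [4, Theorem 2.1]. An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. Values in $\{0,1,\bot\}$ must be assigned to the nodes so that the following rules hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 5.1.** *For even $m\ge4$ and each fixed $0<\varepsilon\le(1-\delta)\theta^d/60$, the problem $R(\varepsilon)$ on $\mathcal E(m,\delta)$ is PPAD-complete. This holds with $b=(1-\delta)(1,-1,0,\ldots,0)^T$ and at most three nonzero entries in each row of $\mathcal B$.*

*Proof.* For each node $i$, take two unknowns and the equations
$$u_i^d=q_i(z),\qquad z_i^d=u_i.$$
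If $i$ is the output of a NOR gate with inputs $j,l$, put $q_i=-\frac12(z_j+z_l)-\frac12$. For the two outputs of a PURIFY gate with input $j$, use $z_j-\frac12$ and $z_j+\frac12$.

Choose a rational $a$ with $\delta/2\le a^{d-1}\le2\delta/3$. Then (4.2) holds, and $a^d\ge2^{-3/2}\theta^d\ge\theta^d/3$. Let $x$ have residual at most $\varepsilon$ in (4.3). Let $y=(u,z)$ be as in Lemma 4.1, and put $Y=\|y\|$. That lemma gives
$$Y^d\le\tfrac{61}{60}\big(Y+\tfrac12\big)+\tfrac1{20},$$
so $Y<5/4$. Each of our equations therefore holds with error at most $\frac1{20}+\frac1{60}\cdot\frac74<0.08$.

It follows that $|z_i|^d\le1.33$, and so $|z_i|\le1.1$. If $q_i(z)\ge0.3$, then $u_i^d\ge0.22$, so $u_i\ge0.6$. In turn $z_i^d\ge0.52$, so $z_i\ge0.8$. Symmetrically, $q_i(z)\le-0.3$ implies $z_i\le-0.8$.

Assign $1$ to node $i$ if $z_i\ge0.8$, assign $0$ if $z_i\le-0.8$, and assign $\bot$ otherwise. At a NOR gate, two inputs $0$ give $q_i\ge0.3$. An input $1$ gives $q_i\le-\frac12(0.8-1.1)-\frac12<-0.3$. At a PURIFY gate, one of $z_j\pm\frac12$ always has absolute value at least $\frac12$. If $|z_j|\ge0.8$, both have the sign of $z_j$ and absolute value at least $0.3$. All gates are thus satisfied. Membership is Corollary 2.2. ∎

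**Remark.** The tolerance does not depend on $n$. After it is halved, the reduction survives every perturbation of $b$ of norm at most $\varepsilon/2$. In particular, the problem is hard when one entry of $b$ is negative and all the others are positive.

The reductions so far store information in the signs of the unknowns. The next theorem shows that the difficulty persists when all signs are known in advance.

**Theorem 5.2.** *For even $m\ge4$ there is $\varepsilon=\varepsilon(m,\delta)>0$ such that $R(\varepsilon)$ is PPAD-complete on a family of equations (4.3) in which every real solution has $x_-=-1$ and all other components positive.*

*Proof.* We first implement networks of relations
$$t_i=\max\Big\{0,\ 1-\sum_j\Lambda_{ij}t_j\Big\},\qquad \Lambda_{ij}\ge0,\quad \sum_j\Lambda_{ij}\le10. \tag{5.1}$$
Let $\gamma=1/200$. Fix $D=d^k$ with $(1+\gamma)^{D-1}>22$ and $(1-\gamma)^D\le\gamma$. Put $q_i=\frac12+\sum_j\Lambda_{ij}(1-z_j)$, and take the system
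$$y_{i,1}^d=q_i-z_i,\qquad y_{i,l+1}^d=y_{i,l}\quad(1\le l<k),\qquad\text{where } z_i=y_{i,k}.$$
Form (4.3) with $a=\delta/22$. For small $\varepsilon$, Lemma 4.1 gives $\|y\|^d\le33\max\{1,\|y\|\}+1$, so $\|y\|\le6$. Each equation then holds with error $O(\varepsilon)$. The chains have fixed length. Hence there is a constant $\varepsilon(m,\delta)>0$ such that any point with residual at most $\varepsilon$ satisfies
$$|z_i^D+z_i-q_i|\le\gamma\quad\text{for all } i. \tag{5.2}$$

From (5.2), $\|z\|^D\le11\|z\|+11$, so $\|z\|\le1+\gamma$. Thus $q_i\ge\frac12-10\gamma$, and (5.2) forces $z_i>0$. At an exact solution the numbers $y_{i,l}$ are powers of $z_i$, which proves the claim about signs.

We now have $z_i\le\min\{q_i,1\}+\gamma$. If $z_i\le1-\gamma$, then $z_i^D\le\gamma$ and $z_i\ge q_i-2\gamma$. In all cases, $|z_i-\min\{q_i,1\}|\le2\gamma$. So the numbers $t_i=2(1-z_i)$ satisfy (5.1) with error at most $1/50$.

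Read $t_i\le1/50$ as $0$, read $t_i\ge1/2$ as $1$, and read all other values as $\bot$. Since every $t_j\ge-1/50$, the relation (5.1) with two weights equal to $3$ is a NOR gate. With a single weight $3$ it is an inverter, which exchanges $0$ and $1$.

For a PURIFY gate, feed the input $t$ into two relations, with weights $3$ and $10$, and follow each by an inverter. The first output is $0$ if $t\le1/10$, and it is $1$ if $t\ge1/2$. The second output is $0$ if $t\le1/50$, and it is $1$ if $t\ge1/10$. Hence at least one output lies in $\{0,1\}$, and inputs $0$ and $1$ are copied. This reduces Pure-Circuit to $R(\varepsilon)$. Membership is again Corollary 2.2. ∎

## 6 The Symmetric M-Tensor Equation

For symmetric $\mathcal M$ there is no barrier at a constant residual. The gradient iteration $x\leftarrow x-F(x)/(2d)$ stays in the cube by Theorem 2.1. There the Hessian of $\Phi$ has spectral norm at most $2d$, and $\Phi\ge-n$. Each step lowers $\Phi$ by at least $\|F(x)\|^2/(4d)$. Starting from zero, the iteration therefore reaches residual $\varepsilon$ within $4dn/\varepsilon^2$ steps.

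We show that the dependence on $\varepsilon$ cannot be made polylogarithmic unless CLS is solvable in polynomial time. The following lemma replaces Lemma 4.1.

**Lemma 6.1.** *Let $G(y)=\sum_iy_i^m+\sum_{1\le|\alpha|\le m-1}q_\alpha y^\alpha$ have rational coefficients, and let $\sigma>0$ be rational. Finding $y$ with $(1+\|y\|)\|\nabla G(y)\|\le\sigma$ reduces in polynomial time to the residual problem for a symmetric equation in $\mathcal E(m,\delta)$ whose right side is a positive multiple of $(1,-1,0,\ldots,0)^T$.*

*Proof.* Put $Q=1+\sum|q_\alpha|$ and
$$a=\min\Big\{\frac{\delta}{10Q},\ \frac{\sigma}{m(3Q)^{m+1}}\Big\}.$$
Let $\mathcal B\ge0$ be the symmetric tensor with
$$\mathcal Bx^m=\sum_{\alpha:\,q_\alpha\ne0}|q_\alpha|a^{m-|\alpha|}\,x^\alpha\,x_{\operatorname{sgn}(-q_\alpha)}\,x_+^{\,m-1-|\alpha|}.$$
Since $\mathcal Bx^d=\frac1m\nabla(\mathcal Bx^m)$, its row sums are at most $aQ\le\delta/10$.

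For the moment take $b_\pm=\pm1$ and $b_i=0$ otherwise. Suppose that $\|F(x)\|\le a^m$. Then $(1-aQ)\|x\|^d\le1+a^m$, so $\|x\|^d\le2$ and $|x_\pm^d\mp1|\le3aQ$. Put $y_i=x_i/a$. Dividing row $i$ by $a^d$ gives
$$\Big|y_i^d+\frac1m\sum_\alpha\omega_\alpha q_\alpha\,\partial_iy^\alpha\Big|\le a,\qquad |\omega_\alpha-1|\le3aQ<1.$$
With $Y=\max\{1,\|y\|\}$, this yields $\|y\|^d\le a+2QY^{d-1}$, and so $Y\le3Q$. Therefore
$$(1+\|y\|)\|\nabla G(y)\|\le4Qm\big(a+3aQ^2(3Q)^{d-1}\big)\le m(3Q)^{m+1}a\le\sigma.$$
Finally, multiply $b$ and the tolerance by $(1-\delta)^d$. This only rescales $x$ by $1-\delta$, and it puts the equation in $\mathcal E(m,\delta)$. ∎

**Theorem 6.2.** *For even $m\ge4$, the residual problem for symmetric equations in $\mathcal E(m,\delta)$, with the tolerance given in binary, is CLS-complete. This holds with $b$ a positive multiple of $(1,-1,0,\ldots,0)^T$.*

*Proof.* Membership is Corollary 2.2. Fearnley, Goldberg, Hollender and Savani [9] proved that it is CLS-complete to find an $\varepsilon_0$-KKT point of a rational quadratic polynomial $f$ on a box, with $\varepsilon_0$ given in binary. After rescaling, the box is $[-1,1]^N$ and the absolute values of the coefficients of each $\partial_if$ sum to at most $1$.

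We replace the box by a polynomial barrier. Set
$$h=\frac m2,\qquad \gamma=\min\Big\{\frac{\varepsilon_0}{3},\frac1m\Big\},\qquad K=\Big(\frac4\gamma\Big)^m,\qquad k_0=2\Big\lceil\log_{5/4}\frac1\gamma\Big\rceil.$$
Let $k$ be the least integer with $2^k\ge m^{k_0+1}/\gamma$, so that $k\ge k_0$. Define
$$P(z_0,\ldots,z_k)=K\sum_{j=0}^{k-1}(z_{j+1}-z_j^h)^2+z_k^m,\qquad E(z)=f(z_{1,0},\ldots,z_{N,0})+\sum_{i=1}^NP(z_{i,0},\ldots,z_{i,k}).$$
Since $h+1\le m-1$, the terms of degree $m$ in $E$ are pure powers with coefficients $K$ or $1$. Rescaling the variables with $j<k$ by $4/\gamma$ puts $E$ in the form of Lemma 6.1. It therefore suffices to recover a KKT point of $f$ from any $z$ with
$$(1+\|z\|)\|\nabla E(z)\|\le\frac{\gamma}{(k+1)h^k}. \tag{6.1}$$

Fix $i$ and drop it from the subscripts of $z$. Write $\partial_j$ for the derivative in $z_{i,j}$, and $f_i$ for the $i$th partial derivative of $f$ at $(z_{1,0},\ldots,z_{N,0})$. Direct differentiation gives
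$$\sum_{j=0}^kh^jz_j\partial_jP=2K\sum_{j=0}^{k-1}h^{j+1}(z_{j+1}-z_j^h)^2+mh^kz_k^m\ge P.$$
Together with (6.1), this yields
$$P+z_0f_i\le\gamma. \tag{6.2}$$
Let $Z=\max\{1,\max_i|z_{i,0}|\}$. Then $|f_i|\le Z$, so
$$P\le2Z^2,\qquad |z_{j+1}-z_j^h|\le\gamma Z/8. \tag{6.3}$$

*Step 1: $Z<1+\gamma$.* Otherwise choose $i$ with $|z_0|=Z\ge1+\gamma$. Whenever $|z_j|\ge Z$, (6.3) gives $|z_{j+1}|\ge|z_j|(|z_j|-\gamma/2)$. Hence $|z_{j+1}|-1\ge\frac32(|z_j|-1)$. By induction, $|z_k|\ge\max\{Z,2\}$. Then $P\ge z_k^4\ge4Z^2$, which contradicts (6.3).

*Step 2: if $|z_0|\le1-\gamma$, then $|f_i|\le2\gamma$.* By Step 1 and (6.3), $|z_{j+1}|\le z_j^2+\gamma/4$ whenever $|z_j|\le1$. While $|z_j|\ge1/2$, the number $1-|z_j|$ grows by a factor of at least $5/4$ at each step. Once $|z_j|\le1/2$, we have $|z_{j+1}|\le|z_j|/2+\gamma/4$. Thus $|z_j|\le1$ for all $j$, and $|z_j|\le\gamma$ for $j\ge k_0$.

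Put $\pi_j=\prod_{l<j}hz_l^{h-1}$. Then $|\pi_j|\le h^j$. Since $h\gamma\le1/2$, we also have $|\pi_k|\le h^{k_0}2^{k_0-k}\le\gamma/m$. In the following sum, the derivatives of the squared terms cancel in pairs:
$$\sum_{j=0}^k\pi_j\,\partial_jE=f_i+m\pi_kz_k^{m-1}.$$
By (6.1), the left side has absolute value at most $\gamma$. Hence $|f_i|\le2\gamma$.

*Step 3: rounding.* If $|z_0|>1-\gamma$, then (6.2) and $P\ge0$ give $(\operatorname{sgn}z_0)f_i\le2\gamma$. Put $w_i=\operatorname{sgn}z_{i,0}$ in this case, and $w_i=z_{i,0}$ otherwise. By Step 1, each coordinate moves by at most $\gamma$, and so does each partial derivative of $f$. Thus $w$ is a $3\gamma$-KKT point of $f$ in the sense of (2.1), and $3\gamma\le\varepsilon_0$. ∎

Parts 2–4 of the Main Theorem now follow from Corollary 3.4 and Theorems 5.1, 5.2 and 6.2.

## 7 Conclusion

In the normalized class $\mathcal E(m,\delta)$, a solvable equation of odd order can be solved to any residual in polynomial time. For even $m\ge4$ a real solution always exists, and a monotone iteration approaches the distance $\delta^{1/(m-2)}$ from it. No polynomial-time method can guarantee a smaller fixed distance unless all of $\mathrm{FIXP}_a$, and hence PPAD, is solvable in polynomial time. This applies to splitting, Newton and homotopy methods alike, and to tensors arbitrarily close to the identity.

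These are worst-case results, and they do not exclude fast methods for particular families. We have not determined the complexity at $r=\theta$ exactly, the best constant in the residual threshold, or the distance threshold for symmetric tensors.
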